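\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\vol}{vol}

\title{Tight Anti-Concentration for $f$-Differential Privacy\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awan and Ramasethu bounded the mass that scalar $f$-differentially private ($f$-DP) noise can place on an interval, and asked for a tight multivariate bound. We prove two, both valid for every symmetric nontrivial tradeoff function $f$ and every dimension $d$. The first applies to any norm, any real radius and any target set of given volume. For the Euclidean norm, a single noise distribution attains it simultaneously over a polynomial range of radii, up to a factor $O(d^2\log^2 d)$ in probability. For Gaussian DP we deduce the optimal exponential rate of the small-ball probability in closed form, and find that Gaussian noise does not attain it. The second bound applies to boxes and histogram queries, and equals the bound of Awan and Ramasethu when $d=1$. It is exact for $(\ep,\delta)$-DP in every dimension, and for every $f$ its logarithm is optimal within a factor $e/(e-1)$.
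\end{abstract}

\section{Introduction}
The simplest way to release a statistic under differential privacy \citep{dwork} is to add independent noise to it. The accuracy of the release is then described by the probability that the noise is small. In this paper we ask how large that probability can be under $f$-DP \citep{drs}, a framework that includes both $(\ep,\delta)$-DP and Gaussian DP (GDP).

For scalar noise $N$ at sensitivity 1 and a positive integer $t$, \citet{ar} proved that
\begin{equation}\label{eq:AR}
\sup_{a\in\RR}P(-t/2<N-a\le t/2)\le
\begin{cases}1-2f^{\circ k}(c_f)&\text{if }t=2k+1,\\ 1-2f^{\circ k}(1/2)&\text{if }t=2k,\end{cases}
\end{equation}
where $f(1-c_f)=c_f$ and $f^{\circ k}$ is the $k$-fold composition. Equality holds for the canonical noise distributions (CNDs) of \citet{av}. Applied to projections, \eqref{eq:AR} also bounds vector-valued noise, but the result does not depend on the dimension, whereas the true probability can be exponentially small. \citet[Section 6]{ar} leave a tight multivariate inequality as an open problem.

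\medskip\noindent\textbf{Our Contributions:}
We define a function $U_{f,d}$ by composing rescaled copies of $f$, and prove that $P(\|N\|\le r)\le U_{f,d}(r)$ for every norm, every real $r>0$ and every noise that is $f$-DP for that norm (Theorem \ref{thm:volume}). Conversely, we build from $U_{f,d}$ a noise for the Euclidean norm that comes within a polynomial factor of the bound (Theorem \ref{thm:tight}). The radius is not enlarged in this comparison. This matters because a constant factor in the radius can change the probability by a factor exponential in $d$.

We then evaluate the optimum at radii of order $\sqrt d$. For every $f$ we find its limit (Proposition \ref{prop:bulk}). For $\mu$-GDP we show that the optimum at radius $x\sqrt d/\mu$ is $\exp(-dI(x)+o(d))$ with an explicit $I$ (Theorem \ref{thm:gdp}). The rate $I(x)$ is strictly smaller than that of Gaussian noise for all $x<1$, by a factor tending to 4 as $x\uparrow1$.

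Finally, we extend \eqref{eq:AR} to boxes, assuming privacy only against the coordinate shifts (Theorem \ref{thm:box}). Integer-valued noise matches this bound up to the power $e/(e-1)$ for every $f$, and exactly for $(\ep,\delta)$-DP (Theorems \ref{thm:disc} and \ref{thm:exact}).

\medskip\noindent\textbf{Related Work:}
The standard source of dimension-dependent bounds is the packing or volume argument of \citet{ht}, and \citet{ar} suggest packing as a route to their problem. A similar averaging argument bounds reconstruction attacks under $f$-DP \citep{kaissis}. Example \ref{ex:pack} shows that the usual form of this argument misses the optimal rate under GDP. For pure DP, \citet{mda} use rearrangement to prove that staircase noise is optimal for vector queries. We also use rearrangement, in the form of Riesz's inequality.

\citet{ad} construct multivariate CNDs. \citet{dsz} prove a central limit theorem for the tradeoff functions of a class of high-dimensional noises. \citet{wei} show that, for fixed $\ep$ and small enough fixed $\delta$, Gaussian noise asymptotically minimizes the mean squared error among additive mechanisms with Euclidean sensitivity. They compare spherical noise with a mixture of Gaussians, and Proposition \ref{prop:bulk} is a version of that idea for concentration functions. These limit theorems have additive $o(1)$ errors, so they do not determine the size of small probabilities.

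For histograms, the order of the optimal simultaneous error under $(\ep,\delta)$-DP is well studied \citep{ht,bv}, and \citet{gv} treat $\ell_1$ and $\ell_2$ costs. Our extremal noise mixes geometric noise \citep{grs} with its truncation, the discrete analogue of the truncated Laplace noise of \citet{gdgk}. The calculation that produces the constant $e/(e-1)$ is the one used by \citet{nwf} for the greedy algorithm. We know of no earlier multivariate anti-concentration inequality that is tight for general $f$.

\medskip\noindent\textbf{Organization:}
Section \ref{s:back} fixes notation, and Section \ref{s:anti} states the two inequalities. Sections \ref{s:cont} and \ref{s:disc} show that they are tight, using continuous and discrete noise respectively. Section \ref{s:end} discusses what remains open. Complete proofs are in the appendix.

\section{Differential Privacy Background}\label{s:back}
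We write $|x|$ for the Euclidean norm, $\BB$ for its unit ball in $\RR^d$, and $e_1,\dots,e_d$ for the standard basis. All sets are Borel.

With the orientation used by \citet{ar}, the \emph{tradeoff function} of $X$ and $Y$ is
\[T(X,Y)(\alpha)=\inf\{\EE\psi(Y): 0\le\psi\le1,\ \EE\psi(X)\ge\alpha\},\qquad \alpha\in[0,1].\]
It is convex, continuous, nondecreasing and at most $\alpha$. Throughout, $f$ is a tradeoff function that is \emph{symmetric}, meaning $f=T(X,Y)=T(Y,X)$ for some $X,Y$, and \emph{nontrivial}, meaning that it is not the identity. A noise $N\in\RR^d$ is \emph{$f$-DP for $K\subset\RR^d$} if $T(N,N+v)\ge f$ for all $v\in K$. Here $K$ is the set of changes that one individual can cause in the statistic, typically the unit ball of a norm. By symmetry of $f$, such a noise satisfies
\begin{equation}\label{eq:shift}
P(N\in A\pm v)\ge f(P(N\in A))\qquad\text{for all $A$ and all }v\in K.
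\end{equation}
The choice $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)-\mu)$ gives $\mu$-GDP. The choice $f_{\ep,\delta}(\alpha)=\max\{0,e^{-\ep}(\alpha-\delta),1-\delta-e^\ep(1-\alpha)\}$ gives $(\ep,\delta)$-DP.

We use two standard consequences of symmetry \citep{drs,ar}. First, the concave function $\alpha-f(\alpha)$ attains its maximum $\tau=1-2c_f>0$ at $1-c_f$. Second, the concave function $\bar f(y)=1-f(1-y)$ inverts $f$, in the sense that $f(x)\le y$ if and only if $x\le\bar f(y)$.

\medskip\noindent\textbf{Privacy Profiles:}
Let $\delta_f(\gamma)=\max_\alpha\{\alpha-\gamma f(\alpha)\}$. Since $f$ is the supremum of its supporting lines, for $x,y\in[0,1]$ we have
\begin{equation}\label{eq:dual}
f(x)\le y\iff x-\gamma y\le\delta_f(\gamma)\ \text{ for all }\gamma>0.
\end{equation}
For a finite measure $\nu$ put $H_\gamma(\nu,v)=\sup_A\{\nu(A)-\gamma\nu(A+v)\}$. This is subadditive in $\nu$, and equals $\int(p(x)-\gamma p(x+v))_+\,dx$ when $\nu$ has density $p$. For $K=-K$, call $\nu$ \emph{admissible for $K$} if its mass is at most 1 and $H_\gamma(\nu,v)\le\delta_f(\gamma)$ for all $v\in K$ and $\gamma\ge1$. By the equivalence of $f$-DP with a family of $(\ep,\delta)$-DP guarantees \citep[Section 2]{drs}, a noise is $f$-DP for $K$ if and only if its law is admissible for $K$. Missing mass can always be supplied:

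\begin{lemma}\label{lem:fill}
Let $\nu$ be admissible for $K=-K\subset\BB$, and let $0<\eta<1$. There is an $f$-DP noise for $K$ whose law is at least $(1-\eta)\nu$. If $K\subset\ZZ^d$ and $\nu$ is supported on $\ZZ^d$, the noise can be taken in $\ZZ^d$.
\end{lemma}

\section{Multivariate Anti-Concentration Inequalities}\label{s:anti}
\subsection{Sets of Given Volume}
Suppose that $0<\vol(K)<\infty$, and define the concentration function
\[Q_N(r)=\sup\{P(N\in A):\vol(A)\le r^d\vol(K)\},\qquad r>0.\]
When $K$ is the unit ball of a norm, $Q_N(r)\ge\sup_aP(\|N-a\|\le r)$. Let $V$ be uniform on $\BB$, and put
\[S_r=|re_1+V|,\qquad \beta(r,s)=P(S_r>s).\]
Thus $\beta(r,s)$ is the fraction of shifts that move a point at radius $r$ beyond radius $s$. It is positive for $s<r+1$.

\begin{lemma}[One-Step Inequality]\label{lem:step}
Let $N$ be $f$-DP for $K$. Then $Q_N(r)/r^d$ is nonincreasing, and for $0<r\le s$,
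\[f\big(\beta(r,s)Q_N(r)\big)\le\EE\big[(r/S_r)^dQ_N(S_r)\,1\{S_r>s\}\big].\]
\end{lemma}
\begin{proof}[Proof Sketch]
We average the privacy constraint over $v\in K$. Riesz's inequality lets us replace $K$ by a ball and the density by a radially decreasing one. A shift that dilates the radius $r$ by some factor dilates all smaller radii on the same ray by at least that factor, and the Jacobian of this dilation is the term $(r/S_r)^d$.
\end{proof}

To iterate the lemma, define for $0<r<s<r+1$ and $y\in[0,1]$,
\[g_{r,s}(y)=\min\left\{y,\ \frac{\bar f\big(\beta(r,s)(r/s)^d\,y\big)}{\beta(r,s)}\right\},\]
and set
\begin{equation}\label{eq:U}
U_{f,d}(r)=\inf\ g_{r_0,r_1}\circ g_{r_1,r_2}\circ\cdots\circ g_{r_{n-1},r_n}(1).
\end{equation}
The infimum is over all chains $r=r_0<r_1<\dots<r_n$ with steps shorter than 1.

\begin{theorem}[Anti-Concentration by Volume]\label{thm:volume}
Let $0<\vol(K)<\infty$, and let $N\in\RR^d$ be $f$-DP for $K$. For every $r>0$ and every $A$ with $\vol(A)\le r^d\vol(K)$,
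\[P(N\in A)\le U_{f,d}(r).\]
In particular, if $K$ is the unit ball of a norm, then $\sup_aP(\|N-a\|\le r)\le U_{f,d}(r)$.
\end{theorem}

The noise need not have a density, a symmetry or a single mode. Every chain gives an explicit bound, and one step can already be informative.

\begin{example}
\citet{ar} illustrate their open problem with the $\ell_\infty$ norm and $f=G_{\sqrt d}$, where their bound does not decay with $d$. Fix $r<s<\sqrt{r^2+1}$. Then $\beta(r,s)\to1$, and $U_{f,d}(r)\le\Phi(\Phi^{-1}((r/s)^d)+\sqrt d)/\beta(r,s)$. Letting $s\uparrow\sqrt{r^2+1}$, we find that for $r<(e-1)^{-1/2}$ every such noise has
\[P(\|N\|_\infty\le r)\le\exp\Big(-\tfrac d2\big(\sqrt{\log(1+r^{-2})}-1\big)^2+o(d)\Big).\]
\end{example}

\subsection{Boxes}
Adding a record to a histogram changes it by some $e_i$. The set of these shifts has no volume, so it needs a different inequality. For $w\in[0,1]$ let $c_f(w)\in[0,w/2]$ be the unique solution of $f(w-c)=c$. For a positive integer $t$ put
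\[\Psi_t(w)=\begin{cases}w-2f^{\circ k}(c_f(w))&\text{if }t=2k+1,\\ w-2f^{\circ k}(w/2)&\text{if }t=2k.\end{cases}\]

\begin{theorem}[Anti-Concentration for Boxes]\label{thm:box}
Let $N\in\RR^d$ satisfy $T(N,N+e_i)\ge f$ for $i=1,\dots,d$. For every positive integer $t$,
\[\sup_{a\in\RR^d}P\big(N-a\in(-t/2,t/2]^d\big)\le\Psi_t^{\circ d}(1).\]
\end{theorem}
\begin{proof}[Proof Sketch]
The scalar inequality extends to measures of total mass $w$, with bound $\Psi_t(w)$. We apply it to coordinate $j$ on the event that the first $j-1$ coordinates lie in their intervals.
\end{proof}

Since $\Psi_t(1)$ is the right side of \eqref{eq:AR}, the case $d=1$ is the theorem of \citet{ar}.

\section{Continuous Noise}\label{s:cont}
\subsection{Near-Optimal Noise for Every Tradeoff Function}
The function $U_{f,d}$ is defined by necessary conditions. The next theorem shows that they are nearly sufficient.

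\begin{theorem}[Tightness]\label{thm:tight}
Let $0<r_*\le R$ with $R\ge4d/\tau$, and put
\[C=6\big(1+d\log(4d)\big)\Big(2+d\log\frac{R+1}{r_*}\Big).\]
There is a noise $N^*$ that is $f$-DP for $\BB$ and satisfies
\[P(|N^*|\le r)\ge U_{f,d}(r)/C\qquad\text{for all }r\in[r_*,R].\]
\end{theorem}
\begin{proof}[Proof Sketch]
We use $U_{f,d}(|x|)/|x|^d$ as an unnormalized density. A move from radius $r$ to radius $s$ contributes at most $\delta_f(\gamma)/(r^d\beta(r,s))$ to $H_\gamma$. As $\beta(r,\cdot)$ is essentially the tail function of the new radius, the mean of $1/\beta$ is a logarithm. The integral over $r$ gives a second logarithm.
\end{proof}

For fixed $f$, with $R$ and $1/r_*$ polynomial in $d$, we have $C=O(d^2\log^2d)$. Up to this factor, Theorem \ref{thm:volume} is therefore the best possible bound in terms of $f$, $d$ and $r$. In particular, for the Euclidean norm and such radii, it gives the logarithm of the optimal probability up to a factor $1+o(1)$ whenever that probability is superpolynomially small.

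\subsection{The High-Dimensional Limit}
When the optimum does not tend to zero, the factor $C$ is too large to identify it. In that regime Lemma \ref{lem:step} is asymptotically exact. Define the nonincreasing function
\[W_f(m)=\min\Big\{1,\ \inf_{\gamma\ge1}\frac{\delta_f(\gamma)}{\delta_{G_m}(\gamma)}\Big\},\qquad m>0.\]

\begin{proposition}\label{prop:bulk}
Let $N_d\in\RR^d$ be $f$-DP for sets $K_d$ of finite positive volume. Then $\limsup_dQ_{N_d}(\sqrt d/m)\le W_f(m)$. If $W_f$ is right-continuous at $m$, the supremum of $P(|N|\le\sqrt d/m)$ over $f$-DP noises for $\BB$ converges to $W_f(m)$.
\end{proposition}

\subsection{The Exact Rate for Gaussian DP}
Say that $f$ has a \emph{Gaussian tail with parameter $\mu>0$} if
\begin{equation}\label{eq:G}
\log\frac{\alpha}{f(\alpha)}\sim\mu\sqrt{2\log(1/\alpha)}\qquad\text{as }\alpha\downarrow0.
\end{equation}
By Mills' ratio, $G_\mu$ has this property. Let $J(x)=(x^2-1)/2-\log x$. By Cram\'er's theorem, the Gaussian mechanism for $\mu$-GDP has $P(|N|\le x\sqrt d/\mu)=\exp(-dJ(x)+o(d))$ for $0<x<1$. For such $x$, let $b(x)$ be the unique solution $b>1$ of
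\begin{equation}\label{eq:b}
\log\frac bx+\frac xb-1=\frac{(b-x)^2}2.
\end{equation}
Set $b(x)=1$ for $x\ge1$, and define $I(x)=J(b(x))$.

\begin{theorem}[Optimal Small-Ball Rate]\label{thm:gdp}
If $f$ satisfies \eqref{eq:G}, then for every $x>0$,
\[\lim_{d\to\infty}-\frac1d\log U_{f,d}(x\sqrt d/\mu)=I(x).\]
Hence $P(\|N\|\le x\sqrt d/\mu)\le\exp(-dI(x)+o(d))$, uniformly over norms and over noises that are $f$-DP for the unit ball. For the Euclidean norm, one sequence of noises attains this rate for all $x$. Moreover,
\begin{enumerate}
\item $0<I(x)<J(x)$ for $0<x<1$,
\item $I(x)\sim(1-x)^2/4$ and $J(x)\sim(1-x)^2$ as $x\uparrow1$,
\item $J(x)-I(x)\to1$ as $x\downarrow0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
Suppose that the current mass is $e^{-dJ(b)}$. The best step in \eqref{eq:U} then has length $\sqrt{1-b^{-2}}$, and the recursion becomes the differential equation $I'=b-1/x$. Equation \eqref{eq:b} describes its solution.
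\end{proof}

Gaussian noise fails to be optimal because its log-density flattens towards the origin. The inner shells have very little mass, so GDP allows the log-density to be steeper there.

\begin{example}[Comparison with Packing]\label{ex:pack}
Apply \eqref{eq:shift} $k$ times and average over shifts in the ball of radius $k$. This gives the packing bound $f^{\circ k}(P(\|N\|\le r))\le(r/k)^d$. For $G_\mu$ and $r=x\sqrt d/\mu$, its rate is $\sup_{y>x}\frac12(\sqrt{2\log(y/x)}-y)_+^2$, which is zero for all $x\ge e^{-1/2}$. At $x=\sqrt{2\log2-1}\approx0.622$ we have $b(x)=2x$. There packing gives rate $0$, Gaussian noise has rate $\approx0.169$, and the optimal rate is $\approx0.055$.
\end{example}

\section{Discrete Noise}\label{s:disc}
Let $M_{f,d}(t)$ be the supremum of $P(N\in\{1,\dots,t\}^d)$ over noises in $\ZZ^d$ that are $f$-DP for $\{\pm e_1,\dots,\pm e_d\}$. After recentering, $M_{f,d}(2k+1)$ is the best probability that all $d$ cells of a noisy histogram have error at most $k$.

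\begin{theorem}[Tightness for Every $f$]\label{thm:disc}
Let $B=\Psi_t^{\circ d}(1)$ and $\kappa_d=(1-(1-1/d)^d)^{-1}$, so that $\kappa_1=1$ and $\kappa_d<e/(e-1)$. Then
\[B^{\kappa_d}\le M_{f,d}(t)\le B.\]
\end{theorem}

\begin{theorem}[Exact Optimum for $(\ep,\delta)$-DP]\label{thm:exact}
Let $f=f_{\ep,\delta}$ with $\ep>0$, and put
\[Z=\sum_{j=1}^te^{\ep\min\{j-1,t-j\}},\qquad\lambda=\frac Z{Z+2/(e^\ep-1)},\qquad w_*=\min\{1,\delta Z\}.\]
Then, for all $d$ and $t$,
\[M_{f,d}(t)=\Psi_t^{\circ d}(1)=w_*+(1-w_*)\lambda^d.\]
The optimum is attained by $w_*\tilde\pi^{\otimes d}+(1-w_*)\pi^{\otimes d}$, where $\pi(j)\propto e^{\ep\min\{j-1,t-j\}}$ on $\ZZ$ and $\tilde\pi$ is $\pi$ conditioned on $\{1,\dots,t\}$.
\end{theorem}

Under GDP, \eqref{eq:AR} shows that noise with independent coordinates lands in a box of fixed side with exponentially small probability. Dependent coordinates do far better.

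\begin{corollary}\label{cor:hist}
If $f$ satisfies \eqref{eq:G} and $t$ is fixed, then as $d\to\infty$,
\[-\log M_{f,d}(t)\sim-\log\Psi_t^{\circ d}(1)\sim\frac{(\log d)^2}{2\mu^2\lceil t/2\rceil^2}.\]
\end{corollary}

\section{Discussion}\label{s:end}
The scalar bound \eqref{eq:AR} iterates the tradeoff function. Our two bounds do the same, either along a chain of radii or across coordinates. In both cases the recursion behind the upper bound also produces noise that nearly attains it.

\medskip\noindent\textbf{Limitations and Future Work:}
Theorem \ref{thm:volume} holds for every norm, but we prove tightness only for the Euclidean norm, and hence for ellipsoids. Other norms may obey stronger bounds. The noise of Theorem \ref{thm:tight} shows what is possible at small radii and is not tuned for average error. We do not know how far the factor $C$ or the exponent $\kappa_d$ can be reduced. We also do not determine the exact scalar optimum for intervals of non-integer length.

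\appendix
\section{Proofs and Technical Details}
We first record that for $0<\eta\le1$ and $\gamma\ge1$,
\begin{equation}\label{eq:slack}
(1-\gamma e^{-\eta\tau/2})_+\le\eta\,\delta_f(\gamma).
\end{equation}
Indeed, the left side is at most $\eta\tau/2$, and it vanishes unless $\gamma\le e^{\tau/2}\le1+\tau$. In that case $\delta_f(\gamma)\ge1-c_f-\gamma c_f=\tau-(\gamma-1)c_f\ge\tau/2$.

\begin{proof}[Proof of Lemma \ref{lem:fill}]
Let $\nu_0$ be the probability measure with density proportional to $e^{-\eta\tau|x|/2}$, on $\RR^d$ or on $\ZZ^d$ as appropriate. By \eqref{eq:slack}, $H_\gamma(\nu_0,v)\le\eta\delta_f(\gamma)$ for $v\in K$ and $\gamma\ge1$. By subadditivity, the probability measure $(1-\eta)\nu+(1-(1-\eta)\nu(\RR^d))\nu_0$ is admissible.
\end{proof}

\subsection{The Volume Bound and Its Tightness}
We use three geometric facts.
\begin{enumerate}
\item[(F1)] If $|x+v|>|x|$ and $\lambda\ge1$, then $|x+\lambda v|\ge|x+v|$. This follows from convexity in $\lambda$.
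\item[(F2)] The function $\beta(r,s)$ is continuous and nonincreasing in $s$. It is nondecreasing in $r$, since the overlap of two balls shrinks as their centers separate.
\item[(F3)] Riesz's inequality \citep[Theorem 3.7]{ll}: for sets $A,A',K$ of finite volume, the integral $\iint1_A(x)1_K(y-x)1_{A'}(y)\,dx\,dy$ does not decrease when each set is replaced by the centered ball of the same volume.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Rescaling $N$ and $K$ together, assume $\vol(K)=\vol(\BB)$. Suppose first that $N$ has a density $p$, and let $u(|x|)$ be its symmetric decreasing rearrangement. Then
\[Q_N(r)=\int_{|x|\le r}u(|x|)\,dx=r^d\int_\BB u(r|x|)\,dx,\]
so $Q_N(r)/r^d$ is nonincreasing. Fix $\gamma>0$. By \eqref{eq:shift} and \eqref{eq:dual}, for $v\in K$,
\[\delta_f(\gamma)\ge\int(p(x)-\gamma p(x+v))_+\,dx=1-\int_0^\infty\!\!\int1\{p(x)>z\}\,1\{\gamma p(x+v)>z\}\,dx\,dz.\]
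Average over $v\in K$ and apply (F3) for each $z$. Since $V$ is rotation invariant, the result can be written as
\begin{equation}\label{eq:riesz}
\delta_f(\gamma)\ge\EE\int\Big(u(|x|)-\gamma u\big(\big||x|e_1+V\big|\big)\Big)_+dx.
\end{equation}
On the event $E=\{S_r>s\}$, and for $0<|x|\le r$, (F1) gives
\[\big||x|e_1+V\big|=\frac{|x|}r\,\Big|re_1+\frac r{|x|}V\Big|\ge\frac{|x|S_r}r.\]
Restrict \eqref{eq:riesz} to $E$ and to $|x|\le r$, and use that $u$ is nonincreasing:
\begin{align*}
\delta_f(\gamma)&\ge\EE\Big[1_E\int_{|x|\le r}\big(u(|x|)-\gamma u(|x|S_r/r)\big)dx\Big]\\
&=\beta(r,s)Q_N(r)-\gamma\,\EE\big[1_E(r/S_r)^dQ_N(S_r)\big].
\end{align*}
This holds for all $\gamma>0$, so \eqref{eq:dual} gives the claim.

For general $N$, let $N_\sigma$ be $N$ plus independent $\mathcal N(0,\sigma^2\mathrm{Id})$ noise. It has a density, is $f$-DP for $K$ by postprocessing, and satisfies $Q_{N_\sigma}\le Q_N$. If $\vol(A)\le r^d\vol(K)$ and $r'>r$, choose an open $A'\supset A$ with $\vol(A')\le r'^d\vol(K)$. By the portmanteau theorem,
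\[P(N\in A)\le\liminf_{\sigma\downarrow0}P(N_\sigma\in A')\le(r'/r)^d\liminf_{\sigma\downarrow0}Q_{N_\sigma}(r).\]
Hence $Q_{N_\sigma}\to Q_N$ pointwise. Both claims pass to the limit, the second by bounded convergence.
\end{proof}

Call $Q:(0,\infty)\to[0,1]$ a \emph{subsolution} if it is nondecreasing and
\begin{equation}\label{eq:sub}
f\big(\beta(r,s)Q(r)\big)\le\beta(r,s)(r/s)^dQ(s)\qquad\text{whenever }0<r<s<r+1.
\end{equation}
Equivalently, $Q(r)\le g_{r,s}(Q(s))$ for all such $r,s$. From now on we abbreviate $U=U_{f,d}$.

\begin{lemma}\label{lem:U}
The function $U$ is the largest subsolution, and $U(r)/r^d$ is nonincreasing.
\end{lemma}
\begin{proof}
Each $g_{r,s}$ is continuous and nondecreasing. Prepending $r$ to a chain that starts at $s$ gives $U(r)\le g_{r,s}(U(s))$, so $U$ is a subsolution. Iterating $Q(r)\le g_{r,s}(Q(s))$ along a chain gives $Q\le U$ for every subsolution $Q$.

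For the last claim, put $m=r^d\beta(r,s)$, which is nondecreasing in $r$ by (F2). Then
\[g_{r,s}(y)/r^d=\min\{y/r^d,\ \bar f(my/s^d)/m\}.\]
This is at least $y/s^d$ because $\bar f(z)\ge z$. It is nonincreasing in $r$ because $\bar f(z)/z$ is nonincreasing. Now take a chain from $r$, and set $y_n=1$ and $y_j=g_{r_j,r_{j+1}}(y_{j+1})$. By the first property, $y_j/r_j^d\le y_0/r^d$ for all $j$. Let $r'>r$. If $r'\ge r_n$, then $U(r')/r'^d\le y_n/r_n^d$. If $r_j\le r'<r_{j+1}$, then by the second property
\[U(r')/r'^d\le g_{r',r_{j+1}}(y_{j+1})/r'^d\le y_j/r_j^d.\]
In both cases $U(r')/r'^d\le y_0/r^d$. Take the infimum over chains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:volume}]
Since $Q_N(r)/r^d$ is nonincreasing, the right side in Lemma \ref{lem:step} is at most $\beta(r,s)(r/s)^dQ_N(s)$. Thus $Q_N$ is a subsolution, and $Q_N\le U$ by Lemma \ref{lem:U}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
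Put
\[\rho=2^{-1/d},\qquad\Lambda=2+2d\log(4d),\qquad D=2+d\log\frac{R+1}{r_*},\]
so that $C=3\Lambda D$. Write $q(r)=U(r)/r^d$ and $\bar r=\max\{r,r_*\}$, and define
\[u(r)=q(\bar r)\min\{1,((R+1)/r)^d\}.\]
By Lemma \ref{lem:U}, $u$ is nonincreasing. Let $\nu$ have density $u(|x|)/\vol(\BB)$. Since $U\le1$,
\begin{equation}\label{eq:mass}
\nu(\RR^d)\le\int_0^R\bar r^{-d}\,d(r^d)+\int_R^\infty u(r)\,d(r^d)\le\Big(1+d\log\frac R{r_*}\Big)+\Big(d\log\frac{R+1}R+1\Big)=D.
\end{equation}
Fix $\gamma\ge1$ and $|v|\le\rho$. Let $\Theta=V/|V|$ and $Y_r=\big|re_1+|v|\Theta\big|$. In polar coordinates,
\[H_\gamma(\nu,v)=\int_0^\infty h(r)\,d(r^d),\qquad h(r)=\EE\big(u(r)-\gamma u(Y_r)\big)_+.\]

\emph{Case $r\le R$.} The positive part vanishes unless $Y_r>\bar r$. In that event $Y_r\le\bar r+\rho<R+1$, so $u(Y_r)=q(Y_r)$. Applying \eqref{eq:sub} and \eqref{eq:dual} to $U$ at the pair $(\bar r,Y_r)$ gives
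\[h(r)\le\delta_f(\gamma)\,\bar r^{-d}\,\EE X,\qquad X=\frac{1\{Y_r>\bar r\}}{\beta(\bar r,Y_r)}.\]
The event $|V|\ge\rho$ has probability $1/2$ and is independent of $\Theta$. So (F1) and (F2) give
\[P(Y_r>s)\le2\beta(r,s)\le2\beta(\bar r,s)\qquad\text{for }s\ge\bar r.\]
For $y>0$, let $s$ be the smallest number in $[\bar r,\infty)$ with $\beta(\bar r,s)\le1/y$. By (F2), $X>y$ forces $Y_r>s$, and therefore $P(X>y)\le2/y$. Also $X\le(4d)^d$, because
\[\beta(\bar r,\bar r+\rho)\ge P(V_1>\rho)\ge((1-\rho)/2)^d\ge(4d)^{-d}.\]
Here the cap contains a ball of radius $(1-\rho)/2$, and $1-2^{-1/d}\ge1/(2d)$. Thus $\EE X\le\int_0^{(4d)^d}\min\{1,2/y\}\,dy\le\Lambda$.

\emph{Case $r>R$.} Since $U$ is nondecreasing,
\[u(Y_r)\ge u(r+1)\ge(1+1/r)^{-2d}u(r)\ge e^{-\tau/2}u(r).\]
By \eqref{eq:slack}, $h(r)\le\delta_f(\gamma)u(r)$.

The two cases and \eqref{eq:mass} give $H_\gamma(\nu,v)\le\Lambda D\,\delta_f(\gamma)$. Hence the image $\nu'$ of $\nu/(\Lambda D)$ under $x\mapsto x/\rho$ is admissible for $\BB$. For $r\in[r_*,R]$,
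\[\nu'(r\BB)=\frac{\nu(\rho r\BB)}{\Lambda D}\ge\frac{(\rho r)^du(r)}{\Lambda D}=\frac{U(r)}{2\Lambda D}.\]
Lemma \ref{lem:fill} with $\eta=1/3$ completes the proof.
\end{proof}

\subsection{High-Dimensional Asymptotics}
\begin{proof}[Proof of Proposition \ref{prop:bulk}]
Write $Q=Q_{N_d}$. Among the $\lceil d^{1/4}\rceil$ consecutive unit intervals starting at $\sqrt d/m$, some $[r,r+1]$ has $Q(r+1)-Q(r)\le d^{-1/4}$. Fix $\gamma\ge1$ and let $L_d=d\log(S_r/r)$. Lemma \ref{lem:step} with $s=r\gamma^{1/d}$, together with \eqref{eq:dual}, gives
\[Q(r)\,\EE(1-\gamma e^{-L_d})_+\le\delta_f(\gamma)+d^{-1/4}.\]
We have $L_d=\frac d2\log(1+2V_1/r+|V|^2/r^2)$ and $r\sim\sqrt d/m$. Also $\sqrt dV_1\to\mathcal N(0,1)$ and $|V|\to1$ in distribution. So $L_d$ converges in distribution to $L\sim\mathcal N(m^2/2,m^2)$. This is the law of the log-likelihood ratio for a Gaussian shift of size $m$, and thus $\EE(1-\gamma e^{-L})_+=\delta_{G_m}(\gamma)$. As $Q(\sqrt d/m)\le Q(r)\le1$, the first claim follows.

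For $m'>m$, the measure $W_f(m')\,\mathcal N(0,\mathrm{Id}/m'^2)$ is admissible for $\BB$. Its mass on the ball of radius $\sqrt d/m$ tends to $W_f(m')$. Apply Lemma \ref{lem:fill}, and let $\eta\downarrow0$ and $m'\downarrow m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gdp}]
\emph{Step 1: the function $I$.} With $\theta=x/b\in(0,1)$, equation \eqref{eq:b} reads
\begin{equation}\label{eq:theta}
b^2=\frac{2(\theta-1-\log\theta)}{(1-\theta)^2}=\int_0^1\frac{2z\,dz}{1-z+\theta z},\qquad x^2=\int_0^1\frac{2\theta^2z\,dz}{1-z+\theta z}.
\end{equation}
As $\theta$ runs over $(0,1)$, $b$ decreases to 1, and $x$ increases from 0 to 1 with positive derivative. So $b(x)$ is well defined, smooth on $(0,1)$, continuous and nonincreasing. Differentiating \eqref{eq:b} gives $(1-x/b)(b'/b-1/x)=(b-x)(b'-1)$, which simplifies to $(b-1/b)b'=b-1/x$. That is,
\begin{equation}\label{eq:ode}
I'(x)=b(x)-1/x\qquad(0<x<1).
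\end{equation}
Hence $(J-I)'=x-b(x)<0$ on $(0,1)$, and $J(1)=I(1)=0$. Together with $b(x)>1$, this gives item 1. For $\theta=1-h$, \eqref{eq:theta} gives $b=1+h/3+O(h^2)$ and $x=1-2h/3+O(h^2)$. Since $J(1+z)\sim z^2$, item 2 follows. As $\theta\downarrow0$ we have $b^2/2=\log(b/x)-1+o(1)$, so $I(x)=-\log x-3/2+o(1)$. This gives item 3.

Let $\ell(c)=-\frac12\log(1-c^2)$ for $0\le c<1$. For $b\ge1$,
\begin{equation}\label{eq:young}
J(b)+\ell(c)-b^2c^2/2=J\big(b\sqrt{1-c^2}\big)\ge0,
\end{equation}
with equality at $c=\sqrt{1-b^{-2}}$. The cap $\{v\in\BB:v_1>c\}$ lies in a ball of radius $\sqrt{1-c^2}$, so $P(V_1>c)\le e^{-d\ell(c)}$. For fixed $c$ we also have $P(V_1>c)=e^{-d\ell(c)+o(d)}$, since $V_1$ has density proportional to $(1-z^2)^{(d-1)/2}$. Define
\[I_d(x)=-\tfrac1d\log U(x\sqrt d/\mu).\]

\emph{Step 2: $\limsup_d I_d\le I$.} Fix $a>1$ and $x_0\in(0,1)$. Let $\tilde I=I$ on $[x_0,\infty)$, and $\tilde I(x)=I(x_0)+\log(x_0/x)$ for $x<x_0$. By \eqref{eq:G} there is $\kappa\in(0,1)$, independent of $d$, with
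\begin{equation}\label{eq:kappa}
\frac\mu a\sqrt{2\log(1/\alpha)}+\frac{\mu^2b(x_0)}{x_0}\le\log\frac\alpha{f(\alpha)}\qquad\text{for }0<\alpha\le\kappa.
\end{equation}
Put $x_r=\mu r/(a\sqrt d)$ and $Q(r)=\kappa e^{-d\tilde I(x_r)}$. We claim that $Q$ is a subsolution once $\mu/(a\sqrt d)\le x_0/2$. It is nondecreasing. Given $r<s<r+1$, put
\[\alpha=\beta(r,s)Q(r)\le\kappa,\qquad\Delta=\log\frac{Q(r)/r^d}{Q(s)/s^d}.\]
Then \eqref{eq:sub} says that $\Delta\le\log(\alpha/f(\alpha))$. If $x_s\le x_0$, then $\Delta=0$ and this holds.

Otherwise $x_r\ge x_0/2$. Let $b=b(\max\{x_r,x_0\})\le b(x_0)$, so that $\tilde I(x_r)\ge J(b)$. The derivative of $\tilde I(y)+\log y$ equals $0$, $b(y)$ and $1/y$ on $(0,x_0)$, $(x_0,1)$ and $(1,\infty)$ respectively. It is therefore at most $b$ for $y\ge x_r$, which gives $\Delta\le(\mu/a)\sqrt d\,b\,(s-r)$. Let $c=(s-r-1/(2r))_+$. Since $S_r\le r+V_1+1/(2r)$, we have $\beta(r,s)\le e^{-d\ell(c)}$. By \eqref{eq:young}, $\log(1/\alpha)\ge db^2c^2/2$. Consequently
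\[\Delta\le\frac\mu a\sqrt d\,bc+\frac{\mu\sqrt d\,b}{2ar}\le\frac\mu a\sqrt{2\log(1/\alpha)}+\frac{\mu^2b(x_0)}{x_0},\]
and \eqref{eq:kappa} proves the claim. By Lemma \ref{lem:U}, $U\ge Q$, so $\limsup_dI_d(x)\le\tilde I(x/a)$. Let $x_0\downarrow0$ and $a\downarrow1$.

\emph{Step 3: $\liminf_d I_d\ge I$.} By Lemma \ref{lem:U}, $I_d\ge0$ is nonincreasing and $I_d(x)+\log x$ is nondecreasing. With Step 2, the $I_d$ are thus bounded and uniformly Lipschitz on each compact subset of $(0,\infty)$ for large $d$. By the Arzel\`a--Ascoli theorem, it suffices to show $I_\infty\ge I$ for every locally uniform subsequential limit $I_\infty$.

Fix $c\in(0,1)$, and let $r=x\sqrt d/\mu$ and $\alpha=P(V_1>c)U(r)$. We have $\beta(r,r+c)\ge P(V_1>c)$, and $f(z)/z$ is nondecreasing. So \eqref{eq:sub} gives
\[\log U(r+c)-\log U(r)\ge d\log(1+c/r)-\log(\alpha/f(\alpha)).\]
Along the subsequence, $\log(1/\alpha)=d(I_\infty(x)+\ell(c)+o(1))$ locally uniformly in $x$. Let $h=c\mu/\sqrt d$. Dividing by $dh$ and using \eqref{eq:G},
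\[\frac{I_d(x+h)-I_d(x)}h\le\frac{\sqrt{2(I_\infty(x)+\ell(c))}}c-\frac1x+o(1),\]
again locally uniformly. Integrate over any compact interval and pass to the limit. It follows that for almost every $x$,
\[I_\infty'(x)\le\frac{\sqrt{2(I_\infty(x)+\ell(c))}}c-\frac1x\]
for all rational $c\in(0,1)$, and hence for all $c\in(0,1)$. Take $c=\sqrt{1-b(x)^{-2}}$. By \eqref{eq:young} and \eqref{eq:ode}, $I_\infty'(x)\le I'(x)$ at almost every $x<1$ where $I_\infty(x)\le I(x)$. So if the locally Lipschitz function $I_\infty-I$ were negative at some $x_1<1$, it would be nonincreasing on $[x_1,1]$. This would give $I_\infty(1)<0$, which is impossible. On $[1,\infty)$ we have $I=0\le I_\infty$.

The statements about noise now follow from Theorem \ref{thm:volume}, and from Theorem \ref{thm:tight} with $r_*=1$ and $R=4d/\tau$.
\end{proof}

\subsection{Boxes and Discrete Noise}
By concavity, $x-f(x)$ is nondecreasing and at least $\tau x$ on $[0,1-c_f]$. By telescoping, $x-f^{\circ k}(x)$ is also nondecreasing there.

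\begin{lemma}\label{lem:psi}
The function $\Psi_t$ is nondecreasing, and $0<\Psi_t(w)\le w$ for $w>0$. For $w\in[0,1]$:
\begin{enumerate}
\item If $\nu$ is a measure on $\RR$ of mass $w$ with $\nu(A\pm1)\ge f(\nu(A))$ for all $A$, then $\nu((a,a+t])\le\Psi_t(w)$ for all $a$.
\item Some measure $\nu_w$ on $\ZZ$ of mass $w$ is admissible for $\{\pm1\}$ and has $\nu_w(\{1,\dots,t\})=\Psi_t(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $t=2k$, let $x_0=w/2$, so that $\Psi_t(w)=2(x_0-f^{\circ k}(x_0))$. If $t=2k+1$, let $x_0=w-c_f(w)$, so that $x_0+f(x_0)=w$ and
\[\Psi_t(w)=\big(x_0-f^{\circ(k+1)}(x_0)\big)+\big(f(x_0)-f^{\circ k}(f(x_0))\big).\]
In both cases $x_0\in[0,1-c_f]$ increases with $w$, and the first sentence follows.

For part 1 with $t=2k$, let $y=\nu((-\infty,a+k])$. The mass outside the interval is at least $f^{\circ k}(y)+f^{\circ k}(w-y)\ge2f^{\circ k}(w/2)$, since $f^{\circ k}$ is convex. For $t=2k+1$, let $y_-=\nu((-\infty,a+k])$ and $y_+=\nu((a+k+1,\infty))$, with mean $y$. Then $y_\pm\ge f(w-y_\mp)$. Convexity gives $y\ge f(w-y)$, so $y\ge c_f(w)$. The outside mass is at least $f^{\circ k}(y_-)+f^{\circ k}(y_+)\ge2f^{\circ k}(c_f(w))$.

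For part 2 we run the CND recurrence of \citet{av} from $x_0$; at $w=1$ and odd $t$ this gives the discrete CND of \citet{ar}. Let $x_j=f^{\circ j}(x_0)$ and $p_j=x_j-x_{j+1}$. Then $x_j\to0$ and $p_j$ is nonincreasing. For $j\ge0$, set $\nu(j)=\nu(-1-j)=p_j$ if $t$ is even, and $\nu(j)=\nu(-j)=p_j$ if $t$ is odd. The total mass is $w$, and the $t$ central points carry mass $\Psi_t(w)$. When $p_j>0$, the ratio $p_{j+1}/p_j$ is the slope of the chord of $f$ over $[x_{j+1},x_j]$, which is nonincreasing in $j$. So for $\gamma\ge1$, the sum $H_\gamma(\nu,\pm1)=\sum_{j\ge0}(p_j-\gamma p_{j+1})_+$ is either zero or, for some $i$, equal to
\[\sum_{j\ge i}(p_j-\gamma p_{j+1})=x_i-\gamma f(x_i)\le\delta_f(\gamma).\]
A translate of $\nu$ is the required measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:box}]
Let $E_j$ be the event that $N_i-a_i\in(-t/2,t/2]$ for all $i\le j$, with $P(E_0)=1$. The event $E_{j-1}$ does not involve coordinate $j$. By \eqref{eq:shift} with $v=e_j$, the measure $\nu(A)=P(E_{j-1}\cap\{N_j\in A\})$ satisfies the hypothesis of Lemma \ref{lem:psi}(1). Hence $P(E_j)\le\Psi_t(P(E_{j-1}))$, and monotonicity of $\Psi_t$ gives $P(E_d)\le\Psi_t^{\circ d}(1)$.
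\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
The upper bound is Theorem \ref{thm:box}. For $0<w\le1$, the measure $\nu=w(\nu_w/w)^{\otimes d}$ has $H_\gamma(\nu,\pm e_i)=H_\gamma(\nu_w,\pm1)$, so it is admissible. Lemma \ref{lem:fill} with $\eta\downarrow0$ gives
\begin{equation}\label{eq:prod}
M_{f,d}(t)\ge w\,(\Psi_t(w)/w)^d.
\end{equation}
Let $L=-\log M_{f,d}(t)$ and $L_j=-\log\Psi_t^{\circ j}(1)$. At $w=\Psi_t^{\circ j}(1)$, \eqref{eq:prod} reads $L\le L_j+d(L_{j+1}-L_j)$. Equivalently, $L-L_{j+1}\le(1-1/d)(L-L_j)$. Since $L_0=0$, we obtain $L-L_d\le(1-1/d)^dL$, that is, $L\le\kappa_dL_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\gamma=e^\ep$ and $\Sigma_k=\sum_{j=0}^{k-1}\gamma^j$. On $[0,1-c_f]$ we have $f(x)=(x-\delta)_+/\gamma$. Hence $f^{\circ k}(x)=\gamma^{-k}(x-\delta\Sigma_k)_+$ there, and $c_f(w)=(w-\delta)_+/(1+\gamma)$. For $t=2k$, we have $Z=2\Sigma_k$ and $1-\lambda=\gamma^{-k}$. For $t=2k+1$, we have $Z=1+(1+\gamma)\Sigma_k$ and $1-\lambda=2\gamma^{-k}/(1+\gamma)$. In both cases
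\[\Psi_t(w)=w-(1-\lambda)(w-\delta Z)_+,\]
and iterating gives $\Psi_t^{\circ d}(1)=w_*+(1-w_*)\lambda^d$.

Since $\pi(\{1,\dots,t\})=\lambda$, the stated mixture gives the box exactly this probability. Adjacent masses of $\pi$ differ by a factor of at most $\gamma$, so $H_\gamma(\pi,\pm1)=0$ and $H_\gamma(\tilde\pi,\pm1)=1/Z$. The mixture therefore has $H_\gamma\le w_*/Z\le\delta$ for each shift $\pm e_i$, which is $(\ep,\delta)$-DP. Theorem \ref{thm:box} shows that it is optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hist}]
Let $k=\lceil t/2\rceil$. For either parity, $w-\Psi_t(w)=2f^{\circ k}(x_0)$ with $x_0\in[w/2,w]$ as in Lemma \ref{lem:psi}. The function $\phi(w)=f^{\circ k}(w)/w$ is nondecreasing, and
\[1-2\phi(w)\le\Psi_t(w)/w\le1-\phi(w/2).\]
By \eqref{eq:G}, $\log f(w)\sim\log w$, and so $-\log\phi(w)\sim k\mu\sqrt{2\log(1/w)}$ as $w\downarrow0$. For $\xi>0$ let $w_d=\exp(-\xi^2(\log d)^2/(2k^2\mu^2))$. Then both $\phi(w_d)$ and $\phi(w_d/2)$ are $d^{-\xi+o(1)}$.

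If $\xi>1$, \eqref{eq:prod} gives $M_{f,d}(t)\ge(1-o(1))w_d$. If $\xi<1$, each application of $\Psi_t$ to a value above $w_d$ multiplies it by at most $1-\phi(w_d/2)$. Hence, for large $d$,
\[M_{f,d}(t)\le\Psi_t^{\circ d}(1)\le\max\{w_d,\exp(-d^{1-\xi+o(1)})\}=w_d.\]
Let $\xi\to1$ from both sides.
\end{proof}

\end{document}
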